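# Tracing the Entropic Optimal Transport Curve with Chords and Higher-Order Warm Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror Descent Optimal Transport (MDOT) follows the curve of entropic dual solutions as the inverse temperature $\gamma$ grows, and starts each problem from a linear extrapolation of the previous two. We ask what can be gained by keeping more Taylor terms, or by any other linear use of stored solutions. Our measure is the least dimension of a linear space that contains an acceptable dual vector at every temperature. At the MDOT tolerance $H_{\min}/\gamma$, the worst-case dimension up to $\gamma_{\mathrm f}$ is $\widetilde\Theta(\sqrt{\gamma_{\mathrm f}})$. Piecewise linear interpolation attains this bound for all costs and marginals. The lower bound holds already for the squared Euclidean cost between two regular polygons, where the MDOT warm start also has an exponentially large gradient.

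On the line the answer is different. For every Monge cost, the Taylor series of the curve converges within relative distance $\Omega(\log^{-5}(1/\mu))$ at every temperature, where $\mu$ is the smallest gap between partial sums of the marginals. Consequently, for arbitrary marginals on the line, the dimension is polylogarithmic.

## 1 INTRODUCTION

Precise solvers for entropic optimal transport (EOT) lower the temperature gradually and reuse earlier solutions. Kemertas, Jepson and Farahmand (2025) treat this as numerical continuation along the curve $z^*(\gamma)$ of dual solutions. Their algorithm, MDOT, expands $z^*$ in a Taylor series, keeps two terms, and estimates the derivative by a backward difference. They report roughly tenfold gains over the usual $\varepsilon$-scaling warm start. They leave open both an error bound for their warm start and the design of better ones.

It is natural to try more terms. For a fixed smooth curve, about $\delta^{-1/(d+1)}$ polynomial pieces of degree $d$ give accuracy $\delta$. But the constant depends on the problem, whose Hessian degenerates at low temperature. We therefore ask a question that covers all degrees and schedules at once: *how many vectors are needed so that, at every temperature, some linear combination of them passes the stopping test?* Our contributions are as follows.

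1. We give an exact formula for the gradient norm along any chord of the curve, including the MDOT warm start. We deduce that $O(\sqrt{\gamma_{\mathrm f}})$ chords always suffice at the MDOT tolerance (Thm. 4.1).
2. We show that no linear method improves on this by more than logarithmic factors, even for the squared Euclidean cost in the plane. On the same instance, the MDOT warm start has an exponentially larger gradient than $\varepsilon$-scaling (Thm. 4.2).
3. For Monge costs, we bound the Taylor radius uniformly in the temperature and the cost. Higher-order warm starts then converge geometrically in the degree (Thm. 4.4).

Sec. 2 fixes notation and Sec. 3 reviews related work. Sec. 4 states and discusses the results, and Sec. 5 concludes. All proofs are in the Appendix.

## 2 Background

**Notation and Definitions.** The marginals $r,c$ are strictly positive probability vectors of length $n\ge2$, and $C\in[0,1]^{n\times n}$ is the cost. We write $H$ for Shannon entropy and $H_{\min}=\min(H(r),H(c))$. Powers, exponentials and logarithms of matrices are entrywise, and $\odot$ is the entrywise product. Constants in $O$, $\Omega$ and $\Theta$ are absolute. A tilde hides logarithmic factors.

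### 2.1 Entropic Optimal Transport and MDOT

For $z=(u,v)\in\mathbb R^{2n}$ and $\gamma\ge0$, let
$$P(z;\gamma)_{ij}=e^{u_i+v_j-\gamma C_{ij}},\qquad \operatorname{err}(z;\gamma)=\|P(z;\gamma)\mathbf 1-r\|_1+\|P(z;\gamma)^\top\mathbf 1-c\|_1 .$$
This error is the $L_1$ norm of the gradient of the EOT dual objective. We call $z$ a *$\delta$-solution at $\gamma$* if $\operatorname{err}(z;\gamma)\le\delta$. There is a unique exact solution $z^*(\gamma)$ with first coordinate zero. It is continuous in $\gamma$, and its plan is denoted by $P_\gamma$.

MDOT multiplies $\gamma$ by a factor $q>1$ in each step, from $\gamma_{\mathrm i}$ to $\gamma_{\mathrm f}$. It solves each problem to tolerance $H_{\min}/\gamma^p$ with $p\ge1$. By the *MDOT tolerance* we mean the case $p=1$. For $0\le a<b$, define the chord
$$z_\theta=(1-\theta)z^*(a)+\theta z^*(b),\qquad \gamma_\theta=(1-\theta)a+\theta b. \tag{1}$$
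When the earlier solutions are exact and $b=qa$, the MDOT warm start at $qb$ is $z_{1+q}$. The $\varepsilon$-scaling warm start is $qz^*(b)$.

### 2.2 Monge Costs and Total Positivity

A cost is *Monge* if $C_{ij}+C_{kl}\le C_{il}+C_{kj}$ whenever $i\le k$ and $j\le l$. Any convex function of $x_i-y_j$, for sorted points on the line, is an example. A positive matrix is *TP2* if $P_{ij}P_{kl}\ge P_{il}P_{kj}$ for all such indices. If $C$ is Monge, then $P_\gamma$ is TP2. Matrix products of TP2 matrices are TP2, by the Cauchy–Binet formula (Karlin, 1968).

## 3 Related Work

Schmitzer (2019) analyzed $\varepsilon$-scaling. Chizat (2024) and Lipinski and Buze (2026) proved convergence results for annealing with one Sinkhorn sweep per temperature, and Chin and Schiffer (2026) studied a variant with momentum. These works concern particular iterations.

As for the curve itself, Cominetti and San Martín (1994) and Weed (2018) described its behavior as $\gamma\to\infty$. Hiew, Nenna and Pass (2024) characterized it by a differential equation, which they integrate with a fourth-order method. Their regularity constants come from compactness and depend on the problem. Bonnet-Weill, Ehrlacher and Nenna (2026) build reduced models for parametrized transport problems. We know of no earlier bound on the dimension of the temperature curve, and of no temperature-uniform bound on its Taylor radius for discrete problems.

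Approximate regularization paths with $O(\delta^{-1/2})$ pieces are known for other problems (Mairal and Yu, 2012; Giesen et al., 2012). Our placement of knots is in the spirit of the cooling schedules of Štefankovič, Vempala and Vigoda (2009). That a moving singularity obstructs linear approximation is familiar from model reduction (Ohlberger and Rave, 2016). We show that annealing alone produces one, and that every approximate solution inherits it.

For Monge costs we use the duality between sup-norm bounds on a projection and $L_1$ bounds on electrical flows. Such flow bounds are known on expanders (Kelner and Maymounkov, 2011; Florescu et al., 2024), and on average over the edges of any graph (Schild, Rao and Srivastava, 2018). We need a bound for every pair of terminals, in networks that can have very poor expansion. Our proof combines total positivity with the hole-filling technique of Widman (1971).

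## 4 The Dimension of the Annealing Curve

Fix a problem, an interval $J$, and a tolerance $\delta$ that may depend on $\gamma$. Let $\dim_\delta J$ be the least dimension of a linear subspace of $\mathbb R^{2n}$ that contains a $\delta$-solution at every $\gamma\in J$.

A method that serves every temperature by a linear combination of stored vectors must compute at least $\dim_\delta J$ such vectors. This covers Taylor expansions, backward differences, splines and reduced bases, however their coefficients are chosen.

### 4.1 Chords

**Theorem 4.1.** *The following hold for every cost and all marginals.*

1. *For every $\theta\ge0$, the chord (1) satisfies*
$$\operatorname{err}(z_\theta;\gamma_\theta)=2\Big|\sum_{ij}(P_a)_{ij}^{1-\theta}(P_b)_{ij}^{\theta}-1\Big|.$$
2. *For $0<\gamma_{\mathrm i}<\gamma_{\mathrm f}$ and constant $\delta>0$, some piecewise linear interpolant of $z^*$ with at most $2\big\lceil\sqrt{2H_{\min}\log(\gamma_{\mathrm f}/\gamma_{\mathrm i})/\delta}\,\big\rceil$ knots is a $\delta$-solution throughout $[\gamma_{\mathrm i},\gamma_{\mathrm f}]$.*
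3. *Some piecewise linear interpolant with at most $2\lceil\sqrt{2\gamma_{\mathrm f}}\,\rceil$ knots meets the MDOT tolerance throughout $(0,\gamma_{\mathrm f}]$.*

The proof is in Appx. A.1. We comment on the statements in turn.

***1.*** expresses the gradient norm of the MDOT warm start through the Rényi divergence of order $1+q$ between the last two plans. For equal steps in $\gamma$, the gradient norm is exactly $2\chi^2(P_b|P_a)$.

***2.*** and ***3.*** bound the dimension by the number of knots. The last bound involves neither $n$ nor the data. Both statements concern interpolation, and we will see that extrapolation has no such guarantee.

### 4.2 A Matching Lower Bound in the Plane

Let $n$ be a multiple of 4, and index points by $\mathbb Z_n$. On a circle of diameter 1, put source $i$ at angle $2\pi i/n$ and sink $j$ at angle $2\pi(j-\frac14)/n$. With $\omega=1/(2n^2)$, take
$$C_{ij}=\sin^2\frac{\pi(j-i-\frac14)}{n},\qquad r_i=\frac1n,\qquad c_0=(3n-1)\omega,\qquad c_j=(2n-1)\omega\quad(j\ne0). \tag{2}$$
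This cost is the squared Euclidean distance.

**Theorem 4.2.** *Let $n$ be sufficiently large and $N=\lfloor n/(640\log n)\rfloor$. For problem (2) there are $\gamma_1>\dots>\gamma_N$ with*
$$\gamma_l=(\kappa+o(1))\frac{n^3}{2\pi^2l},\qquad \frac{\gamma_{l-1}}{\gamma_l}=\frac l{l-1}+O(1/n),\qquad \frac{H_{\min}}{\gamma_l}\le\frac1{8n^2},$$
*uniformly in $l$, where $\kappa=\int_{1/4}^{3/4}\log\frac{2-x}{x}\,dx$. They have the following properties.*

1. *If $z_l$ is any $\frac1{8n^2}$-solution at $\gamma_l$ for each $l$, then $z_1,\dots,z_N$ are linearly independent.*
2. *Let $2\le l\le N$ and $q=\gamma_{l-1}/\gamma_l$. The MDOT warm start at $q\gamma_{l-1}$, built from $z^*(\gamma_l)$ and $z^*(\gamma_{l-1})$, has error at least $e^{n/(32l)}$. The $\varepsilon$-scaling warm start has error at most 2.*

The proof is in Appx. A.2, and the mechanism is as follows. Every site other than 0 has a small surplus, which is passed around the circle to sink 0. At some site the direction of travel changes, and $u$ has a sharp kink there. This site moves as the temperature falls.

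***1.*** says that the kink cannot be smoothed away within the tolerance. If MDOT visits $\gamma_N,\dots,\gamma_1$, no linear combination of its earlier outputs ever passes the next stopping test. This holds for every $p\ge1$.

***2.*** arises because an entry of the plan grows rapidly as the kink passes and then stops growing. Extrapolation continues the growth.

**Corollary 4.3.** *For large $\gamma_{\mathrm f}$, the worst-case value of $\dim_{H_{\min}/\gamma}(0,\gamma_{\mathrm f}]$ is $O(\sqrt{\gamma_{\mathrm f}})$ and $\Omega(\sqrt{\gamma_{\mathrm f}}/\log^{3/2}\gamma_{\mathrm f})$. For small constant tolerance $\delta$, the worst-case value of $\dim_\delta[\gamma,2\gamma]$, over $\gamma>0$ and problems with $n\le1/\delta$, is $\widetilde\Theta(\delta^{-1/2})$.*

In particular, polynomials of degree $d$ can require $\widetilde\Omega(\delta^{-1/2})/(d+1)$ pieces.

### 4.3 Higher-Order Warm Starts on the Line

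Let $R_i=r_1+\dots+r_i$ and $S_j=c_1+\dots+c_j$. We call the marginals *$\mu$-separated* if the numbers
$$0,\ 1,\ R_1,\dots,R_{n-1},\ S_1,\dots,S_{n-1}$$
are pairwise at least $\mu$ apart. Then $r_i,c_j\ge\mu$ and $(2n-1)\mu\le1$. We put $\Lambda=\log(1/\mu)\ge\max(1,\log n)$.

**Theorem 4.4.** *There is an absolute constant $\rho_0>0$ such that the following hold for every Monge cost. In statements 1 and 2, the marginals are $\mu$-separated, $\rho=\rho_0\Lambda^{-5}$, and $\gamma>0$ is arbitrary.*

1. *The curve $z^*$ extends holomorphically to the disc $|\gamma'-\gamma|<\rho\gamma$.*
2. *Let $d\ge1$ and $\sigma\le\rho/4$. Let $\hat z$ be the polynomial of degree at most $d$ that interpolates $z^*$ at $d+1$ nodes in $[\gamma,(1+\sigma)\gamma]$, where repeated nodes prescribe derivatives. At every $\gamma'$ in that interval,*
$$\operatorname{err}(\hat z(\gamma');\gamma')\le(2\sigma/\rho)^{d+1}.$$
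3. *For arbitrary marginals, $0<\gamma_{\mathrm i}<\gamma_{\mathrm f}$ and $0<\delta<1$,*
$$\dim_\delta[\gamma_{\mathrm i},\gamma_{\mathrm f}]=O\big((1+\log(\gamma_{\mathrm f}/\gamma_{\mathrm i}))\log^6(n/\delta)\big).$$

The proof is in Appx. A.3.

***1.*** shows that the Taylor series behind MDOT converges over a fixed ratio of temperatures, however low they are.

***2.*** includes extrapolation. On a geometric schedule, predicting from the last $d+1$ solutions corresponds to $\sigma=q^{d+1}-1$. Thus the MDOT warm start has error $O(\Lambda^{10}(q-1)^2)$ once $q^2-1\le\rho/4$. Problem (2) has $\omega$-separated marginals and violates this bound, so the Monge assumption cannot be dropped.

***3.*** needs no separation, because a small change of the marginals provides it. With $n\le1/\delta$ points, halving the temperature costs $O(\log^6(1/\delta))$ vectors on the line and up to $\widetilde\Theta(\delta^{-1/2})$ in the plane.

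## 5 CONCLUSION

Chords describe the annealing curve optimally in the worst case, up to logarithmic factors, and the worst case occurs in the plane. For Monge costs, higher-order methods need exponentially fewer vectors.

These results concern representations of the curve and initial gradient norms. They do not bound the running time of the inner solver, and the lower bound does not cover nonlinear warm starts. We have not optimized the logarithmic exponents. It would be interesting to know which conditions on the marginals exclude moving kinks in the plane.

## Appendix

- Appx. A.1 proves Theorem 4.1.
- Appx. A.2 proves Theorem 4.2 and Corollary 4.3.
- Appx. A.3 proves Theorem 4.4.

## A Proofs

### A.1 Proof of Theorem 4.1

**Proof of the 1st statement.** We have $P(z_\theta;\gamma_\theta)=P_a^{1-\theta}\odot P_b^\theta$. Its $i$th row sum is $r_i$ times the mean of $(P_b/P_a)_{ij}^\theta$ under the weights $(P_a)_{ij}/r_i$. The ratio $P_b/P_a$ has mean 1 under these weights. By Jensen's inequality, the row sum is at most $r_i$ if $\theta\le1$ and at least $r_i$ if $\theta\ge1$. The same holds for columns. All marginal errors therefore have one sign, and summing them gives the formula. ∎

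**Proof of the 2nd and 3rd statements.** Let $I(\gamma)=H(r)+H(c)-H(P_\gamma)\in[0,H_{\min}]$ be the mutual information, and let $E=\langle P_a-P_b,C\rangle$. Since $P_a$ and $P_b$ have the same marginals, $\langle P_b-P_a,\log P_\gamma\rangle=\gamma E$ for every $\gamma$. Hence
$$D_{\rm KL}(P_b|P_a)+D_{\rm KL}(P_a|P_b)=(b-a)E,\qquad I(b)-I(a)=D_{\rm KL}(P_b|P_a)+aE.$$
The first identity is the cost decrement formula of Kemertas et al. Together they show that $I$ is nondecreasing and that $D_{\rm KL}(P_b|P_a)\le(1-a/b)(I(b)-I(a))$.

For $\theta\in[0,1]$, the inequality $e^x\ge1+x$ shows that $P_a^{1-\theta}\odot P_b^\theta$ has mass at least $1-(1-\theta)D_{\rm KL}(P_b|P_a)$. Thus
$$\operatorname{err}(z_\theta;\gamma_\theta)\le2(1-a/b)\,(I(b)-I(a)). \tag{3}$$

Place $M-1$ interior knots so that $I$ grows by at most $H_{\min}/M$ on each resulting subinterval.

For statement 2, add $M+1$ knots equally spaced in $\log\gamma$, including the endpoints. Since $1-a/b\le\log(b/a)$, the bound (3) is at most $2H_{\min}\log(\gamma_{\mathrm f}/\gamma_{\mathrm i})/M^2$.

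For statement 3, add instead $M+1$ equally spaced knots in $[0,\gamma_{\mathrm f}]$. Then (3) is at most $(2\gamma_{\mathrm f}/M^2)H_{\min}/b$, and $b\ge\gamma_\theta$.

In both cases there are at most $2M$ knots, and the stated values of $M$ suffice. ∎

### A.2 Proof of Theorem 4.2

We start with a version of the classical no-gain property of resistor networks.

**Lemma A.1.** *Every entry of $\Delta=P(z;\gamma)-P(z';\gamma)$ has absolute value at most $\frac12(\operatorname{err}(z;\gamma)+\operatorname{err}(z';\gamma))$.*

*Proof.* Write $z-z'=(a,-b)$, so that $\Delta_{ij}$ has the sign of $a_i-b_j$. Suppose $\Delta_{ij}>0$. Choose $t\in(b_j,a_i)$, and set $I=\{a>t\}$ and $J=\{b>t\}$. Then $\Delta>0$ on $I\times J^c$ and $\Delta<0$ on $I^c\times J$. Therefore
$$\Delta_{ij}\le\sum_{I\times J^c}\Delta-\sum_{I^c\times J}\Delta=\sum_{k\in I}(\Delta\mathbf 1)_k-\sum_{k\in J}(\Delta^\top\mathbf 1)_k.$$
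The entries of $(\Delta\mathbf 1,-\Delta^\top\mathbf 1)$ sum to zero, so the right side is at most half the $L_1$ norm of this vector. The triangle inequality gives the bound. For negative entries, exchange $z$ and $z'$. ∎

Fix $1\le l\le N$ and put $k=n/4-l$. We construct $\gamma_l$ together with a nearly exact solution.

**A sparse plan.** For $0\le j<n$, let $\nu_j=|j-k+\frac12|$. Define the *link entries*
$$T_{j+1,j}=\omega\nu_j\quad(j<k),\qquad T_{j,j+1}=\omega\nu_j\quad(j\ge k).$$
Choose the diagonal of $T$ so that each row sums to $1/n=2n\omega$, and let all other entries vanish. Then:

- $T_{jj}=\omega(2n-1-\nu_j)$ for $1\le j<k$;
- $T_{j+1,j+1}=\omega(2n-1-\nu_j)$ for $k\le j\le n-2$;
- $T_{kk}=\omega(2n-1)$ and $T_{00}=2n\omega$.

Since $\nu_0+\nu_{n-1}=n-1$, the column sums equal $c$. All diagonal entries lie in $[n\omega,2n\omega]$.

Let $e^{\lambda_j}$ be the diagonal entry in the column of the $j$th link entry, divided by that link entry. Thus
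$$\lambda_j=\log\frac{2n-1-\nu_j}{\nu_j}\quad(1\le j\le n-2),\qquad \lambda_j=\log\frac{2n}{\nu_j}\quad(j=0,\,n-1),$$
and $0\le\lambda_j\le\log 4n$.

**The temperature.** For $-n/2<m\le n/2$, put
$$E_m=C_{i,i+m}-C_{ii}=\sin\frac{\pi m}{n}\,\sin\frac{\pi(2m-1)}{2n}.$$
Let $A=E_1$ and $B=E_{-1}=(3-4\sin^2\frac\pi{2n})A$. Then $A\le B\le3A$, $A\le\pi^2/(2n^2)$, and $A\sim\pi^2/(2n^2)$.

We seek $\bar u$ with
$$\bar u_{j+1}-\bar u_j=\begin{cases}\gamma B-\lambda_j,&j<k,\\ \lambda_j-\gamma A,&j\ge k.\end{cases} \tag{4}$$
These increments sum to zero around the circle exactly when $\gamma$ equals
$$\gamma_l:=\frac{\Sigma_k}{(n-k)A-kB},\qquad \Sigma_k=\sum_{j\ge k}\lambda_j-\sum_{j<k}\lambda_j .$$
The denominator is $4A(l+O(1/n))$. In the numerator, terms with equal $\nu_j$ cancel, apart from bounded corrections at $j=0$ and $j=n-1$. Hence
$$\Sigma_k=\sum_{m=k}^{n-k-1}\log\frac{2n-m-\frac32}{m+\frac12}+O(1).$$
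Since $k/n\to\frac14$ uniformly, this gives $\Sigma_k=(\kappa+o(1))n$ and $\Sigma_{k+1}-\Sigma_k=O(1)$. The two asymptotic formulas in the theorem follow. The sequence $\gamma_l$ decreases because $l=o(n)$.

As $\kappa\ge\frac12\log\frac53>\frac14$, for large $n$ we have
$$\beta:=\gamma_lA\ge\frac n{16l}\ge40\log n. \tag{5}$$
In particular, $H_{\min}/\gamma_l\le A/40\le1/(8n^2)$.

**The remaining entries.** Take $\gamma=\gamma_l$ and $\bar u$ as in (4). Choose $\bar v$ so that $G=P((\bar u,\bar v);\gamma)$ has the same diagonal as $T$. Then
$$G_{i,i+m}=T_{i+m,i+m}\exp(\bar u_i-\bar u_{i+m}-\gamma E_m). \tag{6}$$
By (4), $G=T$ on the support of $T$. We claim that every other entry of $G$ is at most $e^{-\beta}$.

For $|m|=1$, we have $G_{j,j+1}G_{j+1,j}\le n^{-2}e^{-2\beta}$. One factor is a link entry, which is at least $\omega/2$. The other is therefore at most $4e^{-2\beta}\le e^{-\beta}$.

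For $|m|\ge2$, note that all increments (4) lie in $[-\beta,3\beta]$. By (6), it suffices to show
$$E_m/A\ge m+1\quad(m\ge2),\qquad E_m/A\ge3|m|+1\quad(m\le-2).$$
For $m=2,3,-2,-3$, the ratio tends to $6,15,10,21$ respectively. For $|m|\ge4$, the inequality $\sin x\ge2x/\pi$ on $[0,\pi/2]$ gives $E_m/A\ge\frac4{\pi^2}m(2m-1)$, which is enough.

This proves the claim, and so
$$\operatorname{err}((\bar u,\bar v);\gamma_l)\le2n^2e^{-\beta}\le\omega/4. \tag{7}$$

**Proof of the 1st statement.** Let $z_l=(u,v)$ have error at most $1/(8n^2)=\omega/4$. By Lemma A.1 and (7), its plan differs from $G$ by at most $\omega/4$ in each entry. So the logarithm of the $j$th link entry changes by at most $1/(2\nu_j)$. The logarithm of a diagonal entry changes by at most $1/(2n)$. The ratio of these two entries determines $u_{j+1}-u_j$, and therefore
$$|(u_{j+1}-u_j)-(\bar u_{j+1}-\bar u_j)|\le1/\nu_j. \tag{8}$$

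Consider the linear functionals $\psi_j(z)=2u_j-u_{j-1}-u_{j+1}$. By (4), (5) and (8),
$$\psi_k(z_l)\ge2\beta-2\log4n-4\ge70\log n.$$
Now let $j\ne k$ with $2\le j\le n-2$. Both $\nu_{j-1}$ and $\nu_j$ are at least $|j-k|/2$, and the same case of (4) applies to $j-1$ and $j$. Hence
$$|\psi_j(z_l)|\le|\lambda_j-\lambda_{j-1}|+\frac4{|j-k|}\le\frac7{|j-k|}.$$
These bounds sum to at most $14(1+\log n)$. The matrix $(\psi_{n/4-l'}(z_l))_{l,l'\le N}$ is thus strictly diagonally dominant, so $z_1,\dots,z_N$ are linearly independent. ∎

**Proof of the 2nd statement.** The entry $(k+1,k)$ lies outside the support of the sparse plan for $l$. In the sparse plan for $l-1$ it equals $\omega/2$. Lemma A.1 and (7) give
$$(P_{\gamma_l})_{k+1,k}\le2n^2e^{-\beta},\qquad (P_{\gamma_{l-1}})_{k+1,k}\ge\omega/4.$$
The warm-start plan is $P_{\gamma_l}^{-q}\odot P_{\gamma_{l-1}}^{1+q}$. Its entry $(k+1,k)$ is at least
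$$\frac\omega4\Big(\frac{e^\beta}{16n^4}\Big)^q\ge\frac{e^\beta}{128n^6}\ge1+e^{\beta/2}.$$
By (5), the error is at least $e^{n/(32l)}$. The $\varepsilon$-scaling plan is $P_{\gamma_{l-1}}^q\le P_{\gamma_{l-1}}$, so its error is at most 2. ∎

**Proof of Corollary 4.3.** The upper bounds follow from Theorem 4.1 and $H_{\min}\le\log n$. For the lower bounds, use the $\Theta(n/\log n)$ values $\gamma_l$ with $2N/3\le l\le N$. They are of order $n^2\log n$ and lie within a factor 2 of one another. Apply statement 1 with $n=\Theta(\sqrt{\gamma_{\mathrm f}/\log\gamma_{\mathrm f}})$ or $n=\Theta(\delta^{-1/2})$, respectively, with sufficiently small constants. ∎

### A.3 Proof of Theorem 4.4

Fix $\mu$-separated marginals and write $P=P_\gamma$. We first bound electrical flows in a network on the rows of $P$. This controls the linearized marginal equations, and a contraction argument then solves the nonlinear ones.

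#### A.3.1 Electrical flows in a totally positive network

Define
$$Q_{ik}=\sum_j\frac{P_{ij}P_{kj}}{c_j},\qquad (Lh)_i=\sum_kQ_{ik}(h_i-h_k).$$
The matrix $Q$ is symmetric and TP2, with row sums $r$. Cauchy–Schwarz gives $Q_{ii}\ge r_i^2$. A *unit potential* between rows $x$ and $y$ is a real solution of $Lh=e_x-e_y$. Its current from $i$ to $k$ is $Q_{ik}(h_i-h_k)$.

**Lemma A.2.** *Every unit potential satisfies*
$$\max h-\min h=\sum_{i<k}Q_{ik}(h_i-h_k)^2\le\mu^{-4}.$$

*Proof.* Fix $1\le t<n$ and put $\phi_j=\sum_{i\le t}P_{ij}/c_j$. By TP2, $\phi_j$ is nonincreasing in $j$. If exactly $s$ of these numbers are at least $\frac12$, then, with $S_0=0$,
$$\sum_{i\le t<k}Q_{ik}=\sum_jc_j\phi_j(1-\phi_j)\ge\frac12\sum_jc_j\min(\phi_j,1-\phi_j)\ge\frac{|R_t-S_s|}2\ge\frac\mu2.$$
For $i\le t<k$, two applications of TP2 give
$$Q_{ik}\le\frac{Q_{it}\,Q_{t,t+1}\,Q_{t+1,k}}{Q_{tt}\,Q_{t+1,t+1}}.$$
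Summing over $i$ and $k$ yields $Q_{t,t+1}\ge r_tr_{t+1}\mu/2\ge\mu^3/2$.

Both quantities in the lemma equal the effective resistance $h_x-h_y$. This is at most the resistance of the path through consecutive rows, which is at most $2(n-1)\mu^{-3}\le\mu^{-4}$. ∎

**Lemma A.3.** *The rows can be split into consecutive intervals, called blocks, with the following properties. Here $m(i)$ is the index of the block containing $i$.*

1. *Each block has a probability vector $\pi$ such that $Q_{ik}\ge r_i\pi_k/8$ for all $i$ in the block and all $k$.*
2. *For all $i,k$, we have $Q_{ik}\le3\mu^{-1}(2/3)^{|m(i)-m(k)|}$.*

*Proof.* Let $p_i(k)=Q_{ik}/r_i$. Let $F_i$ be its distribution function and $\bar F_i=1-F_i$. Start with $i_1=1$. Given $i_m$, let $k_m$ be the least index with $F_{i_m}(k_m)\ge\frac12$. Let $i_{m+1}$ be the first later row with $F_{i_{m+1}}(k_m)<\frac14$, and stop if there is none. Block $m$ starts at row $i_m$. The indices $k_m$ are strictly increasing.

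Let $i$ lie in block $m$ and let $k\ge k_m$. Sum the inequality $p_{i_m}(j)p_i(k)\ge p_{i_m}(k)p_i(j)$ over $j\le k_m$. This gives $p_i(k)\ge p_{i_m}(k)/4$. Since $p_{i_m}$ has mass at least $\frac12$ on $\{k\ge k_m\}$, the first claim follows.

For $k<k'$, summing the TP2 inequalities shows that $F_i(k)/F_i(k')$ is nonincreasing in $i$. Likewise, $\bar F_i(k')/\bar F_i(k)$ is nondecreasing in $i$. Comparing row $i$ with row $i_{s+1}$, we get
$$\frac{F_i(k_s)}{F_i(k_{s+1})}\le\frac12\quad(s<m(i)),\qquad \frac{\bar F_i(k_{s+1})}{\bar F_i(k_s)}\le\frac23\quad(s\ge m(i)),$$
whenever block $s+1$ exists. Put $m'(k)=1+\#\{s:k_s<k\}$. Multiplying these ratios gives
$$p_i(k)\le\tfrac32(2/3)^{|m(i)-m'(k)|}.$$
Taking $i=k$ and using $p_k(k)\ge r_k\ge\mu$ gives $(3/2)^{|m(k)-m'(k)|}\le3/(2\mu)$. The triangle inequality now proves the second claim. ∎

**Lemma A.4.** *A unit potential between $x$ and $y$ satisfies*
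$$\sum_{i,k}Q_{ik}|h_i-h_k|=O\big(\Lambda^2+\log(1/Q_{xy})\big).$$

*Proof.* **Step 1: each block carries bounded current.** On the edges leaving a superlevel set of $h$, the currents are nonnegative and sum to at most 1.

Fix a block. Let $\eta$ be a median of $h$ under its vector $\pi$, and let $I^+$ consist of its rows with $h_i\ge\eta$. By Lemma A.3, each row $i$ of the block has edge weight at least $r_i/16$ to $\{h\le\eta\}$. Considering the current leaving $\{h>\eta\}$, we obtain
$$\sum_{i\in I^+}r_i(h_i-\eta)\le16.$$
So the positive currents from rows of $I^+$ to rows with $h\ge\eta$ sum to at most 16. Those to rows with $h<\eta$ sum to at most 1. By conservation, the currents entering rows of $I^+$ sum to at most 18. The rows with $h_i\le\eta$ are treated symmetrically. Thus
$$\sum_{i\in\text{block}}\ \sum_kQ_{ik}|h_i-h_k|\le70. \tag{9}$$

**Step 2: energy decays away from the terminals.** By Lemma A.3 and $n\le1/\mu$, there is a positive integer $D=O(\Lambda)$ such that the pairs with $|m(i)-m(k)|\ge D$ have total weight at most $\mu^8$. Call these pairs *long*. By Lemma A.2, their total energy is at most 1.

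Let $Y_t=\sum_{t<k<l}Q_{kl}(h_k-h_l)^2$. Suppose $\max(x,y)\le t'<t<n$, and that $t'$ and $t$ are the last rows of blocks whose indices differ by $D$. We claim that
$$Y_t\le\tfrac23Y_{t'}+2. \tag{10}$$

Let $W$ and $X$ be the total weight and energy of the edges $(i,k)$ with $i\le t<k$. Let $Z$ be the energy of the edges inside $(t',t]$. Draw two edges $(i,k)$ and $(j,l)$ across the cut at $t$, independently and with probabilities $Q/W$. Put
$$V=W\,\mathbb E(h_k-h_l)^2=2W\operatorname{Var}(h_k).$$

We have $Lh=0$ to the right of $t$. Multiplying this equation by $h-\mathbb Eh_k$ and summing over those rows gives
$$Y_t=-W\,\mathbb E[(h_k-\mathbb Eh_k)(h_k-h_i)].$$
Hence $Y_t^2\le XV/2$.

Next write $h_k-h_l=[(h_k-h_i)-(h_l-h_j)]+(h_i-h_j)$. The bracket has second moment at most $2X/W$. Multiplying by $h_k-h_l$ and using $\sqrt{2XV}\le X+V/2$, we get
$$V/2\le X+W\,\mathbb E\big[|h_i-h_j|\,|h_k-h_l|\big].$$

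Outcomes with $\min(i,j)\le t'$ involve a long edge. They contribute at most $2\mu^8\mu^{-8}=2$ to the last term. For the other outcomes, TP2 and symmetry give
$$Q_{ik}Q_{jl}\le Q_{ij}Q_{kl}.$$
By Cauchy–Schwarz, their contribution is at most
$$\Big(\sum_{t'<i,j\le t}\ \sum_{k,l>t}Q_{ij}Q_{kl}(h_i-h_j)^2(h_k-h_l)^2\Big)^{1/2}=2\sqrt{ZY_t}.$$

We conclude that $Y_t^2\le X(X+2+2\sqrt{ZY_t})$. With $U=X+Z+2$, this gives $Y_t^2\le U^2+2U^{3/2}Y_t^{1/2}$, which forces $Y_t\le2U$. Every edge counted in $X+Z$ is either long or counted in $Y_{t'}-Y_t$. So $U\le Y_{t'}-Y_t+3$, and (10) follows.

**Step 3: summation.** The total energy is at most $\mu^{-4}$. After $O(\Lambda)$ applications of (10), either we run out of rows or the remaining right tail has energy at most 7. The same argument applies on the left.

By Cauchy–Schwarz, edges inside either tail carry total current $O(1)$. Edges joining the two tails are long, so they also carry $O(1)$. Every other edge meets one of $|m(x)-m(y)|+O(\Lambda^2)$ blocks, to which (9) applies. Finally, Lemma A.3 gives $|m(x)-m(y)|=O(\Lambda+\log(1/Q_{xy}))$. ∎

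#### A.3.2 The linearized marginal equations

Let $\Pi$ be the orthogonal projection in complex $L^2(P)$ onto the matrices of the form $a_i+b_j$. Thus $\Pi f=0$ exactly when $P\odot f$ has zero row and column sums. Define
$$\ell=-\log P,\qquad w_{ij}=\Lambda+\ell_{ij},\qquad \|f\|_*=\max_{ij}|f_{ij}|/w_{ij}.$$

**Lemma A.5.** *There is an absolute constant $K$ with the following property. If $\alpha\in\{1,2\}$ and $|f_{ij}|\le w_{ij}^\alpha e^{w_{ij}/(4\Lambda)}$ for all $i,j$, then*
$$\|\Pi f\|_*\le K\Lambda^{\alpha+1}\qquad\text{and}\qquad\sum_{ij}P_{ij}|f_{ij}|=O(\Lambda^\alpha).$$

*Proof.* First let $f$ be arbitrary, and write $(\Pi f)_{ij}=a_i+b_j$. Eliminating $b$ from the normal equations gives
$$(\Pi f)_{ij}=\sum_k\frac{P_{kj}}{c_j}(f_{kj}+a_i-a_k),\qquad (La)_i=\sum_{j,k}\frac{P_{ij}P_{kj}}{c_j}(f_{ij}-f_{kj}). \tag{11}$$
Pair the second equation with a unit potential $h$ between $x$ and $y$:
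$$a_x-a_y=\sum_{i,j,k}\frac{P_{ij}P_{kj}}{c_j}f_{ij}(h_i-h_k). \tag{12}$$
Lemma A.2, (11) and (12) yield the crude bound
$$\|\Pi f\|_*\le2\mu^{-4}\sum_{ij}P_{ij}|f_{ij}|. \tag{13}$$

For a finer bound, use Lemma A.4 in (12). Since $Q_{ik}\ge P_{ij}P_{kj}/c_j$ for every $j$,
$$|a_i-a_k|\le O\big(\Lambda^2+\ell_{ij}+\log(c_j/P_{kj})\big)\max|f|.$$
Insert this in (11). The last logarithm averages to an entropy, which is at most $\log n\le\Lambda$. Hence
$$\|\Pi f\|_*\le O(\Lambda)\max|f|. \tag{14}$$

Now take $f$ as in the statement and split it in two. Where $w\le14\Lambda$, we have $|f|=O(\Lambda^\alpha)$ and use (14). Elsewhere,
$$P_{ij}|f_{ij}|\le e^{\Lambda-w_{ij}}w_{ij}^2e^{w_{ij}/4}=O(e^{\Lambda-w_{ij}/2})=O(\mu^6).$$
These terms sum to $O(\mu^4)$, and we use (13). The same split bounds $\sum_{ij}P_{ij}|f_{ij}|$. ∎

#### A.3.3 Proofs of the three statements

We may enlarge $K$, so assume $K\ge4$. Put
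$$\epsilon=\frac1{2K\Lambda^3},\qquad \rho=\frac{\epsilon}{4K\Lambda^2}=\frac1{8K^2\Lambda^5}.$$

**Proof of the 1st statement.** For complex $s$ with $|s|\le\rho$, define
$$\Phi_s(\xi)=-s(\ell-\Pi\ell)-\Pi(e^\xi-1-\xi)$$
on the ball $\|\xi\|_*\le\epsilon$ of complex matrices. Lemma A.5 with $\alpha=1$ gives $\|\Phi_s(0)\|_*\le2K\Lambda^2\rho=\epsilon/2$.

For $\xi,\xi'$ in the ball we have, entrywise,
$$|(e^\xi-\xi)-(e^{\xi'}-\xi')|\le\epsilon\,\|\xi-\xi'\|_*\,w^2e^{\epsilon w}.$$
By Lemma A.5 with $\alpha=2$, the Lipschitz constant of $\Phi_s$ is at most $K\epsilon\Lambda^3=\frac12$. So $\Phi_s$ is a contraction of the ball into itself. Its iterates from 0 are holomorphic in $s$ and converge uniformly. The fixed point $\xi(s)$ is therefore continuous on $|s|\le\rho$ and holomorphic inside.

The fixed-point equation has two consequences. First, $\xi_{ij}+s\ell_{ij}=a_i(s)+b_j(s)$ for holomorphic vectors $a,b$ with $a_1=0$. Second, applying $\Pi$ gives $\Pi(e^\xi-1)=0$. Thus
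$$P\odot e^{\xi(s)}=P\big((1+s)z^*(\gamma)+(a(s),b(s));\ (1+s)\gamma\big)$$
has marginals $r$ and $c$. For real $s$ everything is real, so uniqueness gives
$$z^*((1+s)\gamma)=(1+s)z^*(\gamma)+(a(s),b(s)).$$
The right side is the required extension. ∎

**Proof of the 2nd statement.** Write the nodes as $(1+s_j)\gamma$ and the target as $\gamma'=(1+s)\gamma$, with $s_j,s\in[0,\sigma]$. The matrix $\xi(s)$ is an affine function of the pair $(z^*((1+s)\gamma),s)$. Since $d\ge1$, interpolation reproduces affine functions of $s$. Hence $P(\hat z(\gamma');\gamma')=P\odot e^{\hat\xi(s)}$, where $\hat\xi$ interpolates $\xi$ at the $s_j$.

Hermite's remainder formula states that
$$\xi(s)-\hat\xi(s)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{\xi(\zeta)}{\zeta-s}\prod_{j=0}^d\frac{s-s_j}{\zeta-s_j}\,d\zeta .$$
As $\sigma\le\rho/4$, it follows that
$$\|\xi(s)-\hat\xi(s)\|_*\le\frac{4\epsilon}3\Big(\frac{4\sigma}{3\rho}\Big)^{d+1}\le\epsilon\Big(\frac{2\sigma}\rho\Big)^{d+1}\le\epsilon.$$
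The matrix $P\odot e^{\xi(s)}$ has exact marginals. Therefore
$$\operatorname{err}(\hat z(\gamma');\gamma')\le2\sum_{ij}P_{ij}\big|e^{\hat\xi_{ij}(s)}-e^{\xi_{ij}(s)}\big|\le\Big(\frac{2\sigma}\rho\Big)^{d+1}\cdot2\epsilon\sum_{ij}P_{ij}w_{ij}e^{2\epsilon w_{ij}}.$$
Since $2\epsilon\le1/(4\Lambda)$, Lemma A.5 shows that the last sum is $O(\Lambda)$, with a constant independent of $K$. The factor following $(2\sigma/\rho)^{d+1}$ is thus at most 1 once $K$ is a sufficiently large absolute constant. ∎

**Proof of the 3rd statement.** Given arbitrary marginals, let $M=\lceil8n/\delta\rceil$ and $\mu=1/(2M+2n)$. Define new marginals by the partial sums
$$R_i'=\mu\,(2\lceil MR_i\rceil+2i),\qquad S_j'=\mu\,(2\lceil MS_j\rceil+2j-1),\qquad 1\le i,j<n.$$
Every new mass is at least $M/(M+n)$ times the old one. So the two marginals change by a total of at most $4n/M\le\delta/2$ in $L_1$.

The numbers $0$, $1$ and $R_i'$ are distinct even multiples of $\mu$, and the $S_j'$ are distinct odd multiples. The new marginals are therefore $\mu$-separated, with $\Lambda=O(\log(n/\delta))$.

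Cover $[\gamma_{\mathrm i},\gamma_{\mathrm f}]$ by $O(1+\Lambda^5\log(\gamma_{\mathrm f}/\gamma_{\mathrm i}))$ intervals of the form $[\gamma,(1+\rho/4)\gamma]$. On each, apply statement 2 to the new marginals with $d=\lceil\log_2(2/\delta)\rceil$. The resulting polynomial has error at most $\delta/2$ for the new marginals, and hence at most $\delta$ for the original ones. The coefficient vectors of these polynomials span a subspace of the claimed dimension. ∎
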